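\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof for a gradient method with momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gradient method with momentum of Lapucci, Liuzzi, Lucidi, Pucci
and Sciandrone, whose search direction minimizes a quadratic model in two
variables. They showed that eigenvalue bounds on a scaled $2\times2$ matrix
make the directions gradient-related, and deduced global convergence and an
$\mathcal O(\epsilon^{-2})$ complexity bound for nonconvex problems. We give a
simpler, self-contained proof under the same assumptions. The direction is a
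preconditioned negative gradient, and the eigenvalue bounds place the
preconditioner between two multiples of a sum of two orthogonal projectors.
This one inequality yields all the estimates on the direction, with the
original constants. One count of the iterations with a large gradient then
gives both convergence, for continuously differentiable objectives, and the
complexity bound, when the gradient is Lipschitz continuous.
\end{abstract}

\section{Introduction}

This note concerns the problem
\[
  \min_{x\in\R^n} f(x),
\]
with $f$ continuously differentiable and possibly nonconvex. A \emph{gradient
method with momentum} approaches it through the iteration
\begin{equation}\label{eq:iter}
  x_{k+1}=x_k+\eta_kd_k,\qquad d_k=-\alpha_kg_k+\beta_ks_k,
\end{equation}
where $g_k=\nabla f(x_k)$ and $s_k=x_k-x_{k-1}$. The heavy-ball method
\cite{polyak} and the nonlinear conjugate gradient methods are of this type.

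Building on an idea of Yuan and Stoer \cite{yuan}, Lapucci, Liuzzi, Lucidi,
Pucci and Sciandrone \cite{gmm} obtain $(\alpha_k,\beta_k)$ by minimizing a
quadratic model with a $2\times2$ Hessian $H_k$, and $\eta_k$ by an Armijo line
search. Their main result has two parts:
\begin{itemize}
\item[-] a condition on the small matrix $H_k$ makes the directions
  gradient-related, even when $g_k$ and $s_k$ are linearly dependent
  \cite[Proposition~5]{gmm};
\item[-] an algorithm safeguarded by this condition is globally convergent
  and, if $\nabla f$ is Lipschitz continuous, has complexity
  $\mathcal O(\epsilon^{-2})$ \cite[Proposition~6]{gmm}.
\end{itemize}
We prove both parts in full. In the first, one matrix inequality replaces the
separate computations for the slope and the length of $d_k$. In the second,
one counting argument replaces the two external theorems invoked in
\cite{gmm}. We use only elementary linear algebra, uniform continuity on
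compact sets and the mean value theorem.

Section~\ref{sec:idea} presents the idea and compares it with earlier
arguments. Section~\ref{sec:dir} proves the first part and
Section~\ref{sec:alg} the second. Section~\ref{sec:concl} concludes.

\section{The main idea}\label{sec:idea}

Norms are Euclidean for vectors and spectral for matrices. For symmetric
matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. For
$v\neq0$, we write $\Pi_v=vv^T/\|v\|^2$ for the orthogonal projector onto the
line spanned by $v$; thus $0\preceq\Pi_v\preceq I$.

Let $P_k=[-g_k\;\;s_k]$, and let $H_k$ be a symmetric $2\times2$ matrix. The
direction in \eqref{eq:iter} is $d_k=P_ku_k$, where
$u_k=[\alpha_k\;\;\beta_k]^T$ solves
\begin{equation}\label{eq:sub}
  \min_{u\in\R^2}\ \tfrac12u^TH_ku+g_k^TP_ku .
\end{equation}
If $H_k$ is positive definite, then $u_k=-H_k^{-1}P_k^Tg_k$, and so
\begin{equation}\label{eq:M}
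  d_k=-M_kg_k,\qquad M_k=P_kH_k^{-1}P_k^T .
\end{equation}
We shall estimate the matrix $M_k$, and never the coefficients $\alpha_k$ and
$\beta_k$. The condition of \cite{gmm} says that $H_k$ is comparable to
$D_k^2$, where $D_k=\operatorname{diag}(\|g_k\|,\|s_k\|)$. For $H_k=D_k^2$
and $g_k,s_k\ne0$, the matrix $M_k$ is just
\begin{equation}\label{eq:proj}
  P_kD_k^{-2}P_k^T=\Pi_{g_k}+\Pi_{s_k}.
\end{equation}
This sum is at least $\Pi_{g_k}$, which gives descent, and at most $2I$, which
bounds the length of the direction. The angle between $g_k$ and $s_k$ plays no
role.

\subsection{Related works}

The arguments closest to ours, and the ideas that we borrow, are the
following.
\begin{description}
\item[The original proof.] In \cite{gmm} the optimality system of
  \eqref{eq:sub} is rescaled by $D_k$ and used twice. Its inverted form gives
  the slope of $d_k$. Its product with $u_k$ then bounds the rescaled
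  coefficients, and through them $\|d_k\|$. The scaling is due to those
  authors, and our lower bound on $M_k$, evaluated at $g_k$, is their first
  estimate; the second computation is no longer needed. For convergence and
  complexity they refer to \cite[Proposition~1.2.1]{bertsekas} and
  \cite{cartis}, respectively.

\item[Later methods with momentum.] A constrained analogue is proved in
  \cite[Proposition~4.3]{projected} by comparing the optimal model value with
  that of a projected gradient step and then bounding the coefficients. That
  argument covers constraints and needs an upper bound on only one entry of
  $H_k$, but it again consists of two estimates, and it loses constant factors.
  The Riemannian method of \cite{riemannian} uses a scaled gradient step as
  its safeguard. Both papers analyze convergence under Lipschitz-type
  assumptions. The curve search analysis of \cite{curve} also covers
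  continuously differentiable objectives, by a proof by contradiction along
  subsequences that is separate from its complexity proof.

\item[Subspace correction methods.] Sums of projectors such as
  \eqref{eq:proj} are the basic operators of additive Schwarz and parallel
  subspace correction methods \cite{xu}. We take from that theory the idea of
  comparing a preconditioner with such a sum. We have not seen it applied to
  the condition of \cite{gmm}.

\item[Armijo line searches.] The ingredients of Section~\ref{sec:alg} are
  classical. Controlling the stepsize of \cite{armijo} through uniform
  continuity of the gradient goes back at least to
  \cite[Section~14.2]{ortega}. Convergence is deduced from complexity
  estimates, for Lipschitz gradients, in \cite{grapiglia} and
  \cite[Corollary~3.1]{projected}. We combine the two ideas by letting the
  stepsize threshold depend on the tolerance, so that one count serves with
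  and without the Lipschitz assumption.
\end{description}

\section{Existence and properties of the search directions}\label{sec:dir}

We recall the property that the line search requires (see, e.g.,
\cite{cartis}).

\begin{definition}
The directions $\{d_k\}$ are \emph{gradient-related} if, for some $a,b>0$ and
every $k$,
\begin{equation}\label{eq:gr}
  g_k^Td_k\le-a\|g_k\|^2,\qquad \|d_k\|\le b\|g_k\| .
\end{equation}
\end{definition}

Fix $0<c_1\le c_2$. The assumption of \cite[Proposition~5]{gmm} is that the
eigenvalues of $D_k^{-1}H_kD_k^{-1}$ lie in $[c_1,c_2]$, that is,
\begin{equation}\label{eq:cond}
  c_1D_k^2\preceq H_k\preceq c_2D_k^2 .
\end{equation}
Written in this way, it also makes sense for $s_k=0$, as happens at the first
iteration when $x_{-1}=x_0$.

\begin{proposition}\label{prop:dir}
If $g_k\ne0$ and \eqref{eq:cond} holds, then problem \eqref{eq:sub} has a
solution, and for every solution $u_k$ the direction $d_k=P_ku_k$ satisfies
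\begin{equation}\label{eq:bounds}
  g_k^Td_k\le-\frac1{c_2}\|g_k\|^2,\qquad
  \frac1{c_2}\|g_k\|\le\|d_k\|\le\frac2{c_1}\|g_k\| .
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $k$. If $s\ne0$, then $H$ is positive definite, so
\eqref{eq:sub} has a unique solution and $d=-Mg$ by \eqref{eq:M}. Inverting
\eqref{eq:cond} gives $c_2^{-1}D^{-2}\preceq H^{-1}\preceq c_1^{-1}D^{-2}$.
Multiply by $P$ on the left and by $P^T$ on the right, and use
\eqref{eq:proj}:
\begin{equation}\label{eq:key}
  \frac1{c_2}\Pi_g\preceq\frac1{c_2}(\Pi_g+\Pi_s)\preceq M
  \preceq\frac1{c_1}(\Pi_g+\Pi_s)\preceq\frac2{c_1}I .
\end{equation}
Hence
\[
  \frac1{c_2}\|g\|^2\le g^TMg=-g^Td\le\|g\|\,\|d\|\le\|M\|\,\|g\|^2
  \le\frac2{c_1}\|g\|^2,
\]
which contains all three inequalities in \eqref{eq:bounds}.

If $s=0$, then \eqref{eq:cond} forces $H_{22}=H_{12}=0$. The variable $\beta$
drops out of \eqref{eq:sub}, and $d=-\alpha g$ with
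$\alpha=\|g\|^2/H_{11}\in[1/c_2,1/c_1]$.
\end{proof}

The next two remarks are not used in the sequel.

\begin{remark}
The projectors show that the constants in \eqref{eq:bounds} cannot be
improved. Let $s_k\ne0$. If $H_k=c_2D_k^2$ and $s_k$ is orthogonal to $g_k$,
then $d_k=-g_k/c_2$. If $H_k=c_1D_k^2$ and $s_k$ is parallel to $g_k$, then
the two projectors coincide and $d_k=-2g_k/c_1$.
\end{remark}

\begin{remark}
The case $H_k=P_k^TB_kP_k$, with $\mu_1I\preceq B_k\preceq\mu_2I$ and
$\mu_1>0$, has its own proof in \cite[Proposition~3]{gmm}. The argument above
covers it too. If $g_k$ and $s_k$ are linearly independent, replace $D_k^2$ by
$P_k^TP_k$. The matrix in \eqref{eq:proj} becomes the orthogonal projector
onto their span, so $\Pi_{g_k}/\mu_2\preceq M_k\preceq I/\mu_1$. If $s_k$ is a
multiple of $g_k\neq0$, then $d_k=-(\|g_k\|^2/g_k^TB_kg_k)\,g_k$. In both cases
\[
  g_k^Td_k\le-\frac1{\mu_2}\|g_k\|^2,\qquad
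  \frac1{\mu_2}\|g_k\|\le\|d_k\|\le\frac1{\mu_1}\|g_k\| ,
\]
which improves the descent constant $\mu_1/\mu_2^2$ obtained there.
\end{remark}

\section{The algorithmic model and its convergence}\label{sec:alg}

Algorithm~\ref{alg:gmm} restates the method of \cite{gmm}. It first tries an
arbitrary model, and imposes \eqref{eq:cond} only if that model fails to give
an acceptable direction. We call the constants of the acceptance test
$\sigma_1,\sigma_2$, since they need not be related to those in
\eqref{eq:cond}.

\begin{algorithm}[htbp]
\caption{Gradient method with momentum \cite{gmm}}\label{alg:gmm}
\begin{algorithmic}[1]
\State Input: $x_0,x_{-1}\in\R^n$; $\gamma,\delta\in(0,1)$;
  $\sigma_1,\sigma_2>0$; $0<c_1\le c_2$
\For{$k=0,1,2,\dots$}
  \State Stop if $g_k=0$
  \State Choose a symmetric $H_k$; if \eqref{eq:sub} has a solution $u_k$, set
    $d_k=P_ku_k$
  \If{\eqref{eq:sub} has no solution, or $g_k^Td_k>-\sigma_1\|g_k\|^2$, or
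    $\|d_k\|>\sigma_2\|g_k\|$}
    \State Replace $H_k$ by a symmetric matrix satisfying \eqref{eq:cond}
    \State Compute a solution $u_k$ of \eqref{eq:sub} and set $d_k=P_ku_k$
  \EndIf
  \State Let $\eta_k$ be the first $\eta$ among $1,\delta,\delta^2,\dots$ with
    $f(x_k+\eta d_k)\le f(x_k)+\gamma\eta\,g_k^Td_k$
  \State Set $x_{k+1}=x_k+\eta_kd_k$
\EndFor
\end{algorithmic}
\end{algorithm}

When evaluations are counted, it is understood that choosing the matrices
costs a bounded number of evaluations of $f$ and $\nabla f$ per iteration.
This is implicit in \cite{gmm}, whose constructions of $H_k$ use at most
three.

\begin{proposition}\label{prop:conv}
Let $f$ be continuously differentiable, with
$\mathcal L_0=\{x: f(x)\le f(x_0)\}$ compact.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:gmm} is well defined. Unless it stops at a
  stationary point, it generates an infinite sequence in $\mathcal L_0$ with
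  $g_k\to0$. In that case limit points exist, and all of them are stationary.
\item[(b)] If $\nabla f$ is also Lipschitz continuous, a point with
  $\|g_k\|\le\epsilon$ is reached within $\mathcal O(\epsilon^{-2})$
  iterations, function evaluations and gradient evaluations.
\end{itemize}
\end{proposition}

\begin{proof}
By the acceptance test and Proposition~\ref{prop:dir}, the direction $d_k$
exists whenever $g_k\ne0$, and it satisfies \eqref{eq:gr} with
$a=\min\{\sigma_1,1/c_2\}$ and $b=\max\{\sigma_2,2/c_1\}$. Put
$\theta=(1-\gamma)a/b$ and fix $\epsilon>0$.

There is $\tau\in(0,1]$, independent of $k$, such that $x_k\in\mathcal L_0$
and $\|g_k\|>\epsilon$ imply
\begin{equation}\label{eq:tau}
  \|\nabla f(x_k+td_k)-g_k\|\le\theta\|g_k\|\qquad\text{for }0\le t\le\tau .
\end{equation}
Indeed, $\|d_k\|\le R:=b\max_{\mathcal L_0}\|\nabla f\|$, and $\nabla f$ is
uniformly continuous on the compact set of points within distance $R$ of
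$\mathcal L_0$. So the left side is at most $\theta\epsilon$ once $\tau$ is
small enough. If $\nabla f$ has Lipschitz constant $L>0$, the left side is at
most $Ltb\|g_k\|$, and we take $\tau=\min\{1,\theta/(Lb)\}$, which does not
depend on $\epsilon$.

For such $k$ and $0<\eta\le\tau$, the mean value theorem provides
$t\in(0,\eta)$ with
\[
  \frac{f(x_k+\eta d_k)-f(x_k)}{\eta}=\nabla f(x_k+td_k)^Td_k
  \le g_k^Td_k+(1-\gamma)a\|g_k\|^2\le\gamma\,g_k^Td_k ,
\]
where we used \eqref{eq:tau} and \eqref{eq:gr}. Thus the line search rejects
no trial step $\eta\le\tau$. It ends with $\eta_k\ge\delta\tau$, after at most
$1+\lceil\log_\delta\tau\rceil$ trials, and
\begin{equation}\label{eq:decrease}
  f(x_k)-f(x_{k+1})\ge\gamma\eta_ka\|g_k\|^2\ge\gamma\delta\tau a\,\epsilon^2 .
\end{equation}
Since $\epsilon>0$ was arbitrary, induction on $k$ shows that every line
search ends, that $f(x_k)$ decreases, and that all iterates lie in
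$\mathcal L_0$. Summing \eqref{eq:decrease} over the indices with
$\|g_k\|>\epsilon$ now gives
\begin{equation}\label{eq:count}
  N_\epsilon:=\#\{k:\|g_k\|>\epsilon\}
  \le\frac{f(x_0)-\min_{\mathcal L_0}f}{\gamma\delta\tau a\,\epsilon^2}.
\end{equation}

Both claims follow from \eqref{eq:count}. As $N_\epsilon$ is finite for every
$\epsilon>0$, an infinite run has $g_k\to0$; compactness of $\mathcal L_0$ and
continuity of $\nabla f$ give the rest of (a). In (b), $\tau$ is independent
of $\epsilon$. The first index with $\|g_k\|\le\epsilon$ is then at most
$N_\epsilon=\mathcal O(\epsilon^{-2})$, and the number of evaluations per
iteration is bounded independently of $k$ and $\epsilon$.
\end{proof}

\begin{remark}
In the Lipschitz case, the usual descent lemma would allow
$\tau=\min\{1,2\theta/(Lb)\}$ in \eqref{eq:count}. Treating (a) and (b)
together therefore costs at most a factor $2$ in the constant of the
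$\mathcal O(\epsilon^{-2})$ bound, which \cite{gmm} leaves unspecified.
\end{remark}

\section{Conclusions}\label{sec:concl}

The main result of \cite{gmm} rests on two inequalities. The comparison
\eqref{eq:key} with a sum of two projectors shows that the directions are
gradient-related, and explains both the scaling $D_k$ and the factor $2$ in
\eqref{eq:bounds}. The count \eqref{eq:count} gives global convergence and the
complexity bound together.

\end{document}
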